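# Fast Graph Fourier Transforms from Low-Rank Commutators: Weighted Grids and Crystals with Defects

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-$k$ update of a graph Laplacian changes its graph Fourier transform (GFT) by $k$ Cauchy factors. This gives nearly linear algorithms for perturbed paths. It does not do so for an L-shaped block or a cube map with $n$ vertices, where gluing the separable pieces takes about $\sqrt n$ updates. We show that the cost can be bounded instead by the rank of a commutator, which in these examples counts only corners. For any weighted subgraph of a grid of fixed dimension whose directional Laplacians have bounded norm and commutators of rank at most $r$, the GFT takes $\tilde O(rn)$ operations. For any connected graph with bounded degrees and weights that is locally isomorphic to a fixed crystal outside $c$ vertices, it takes $\tilde O(cn)$ operations. Randomized setups of cost $\tilde O(r^2n)$ and $\tilde O(c^2n)$ find these transforms and all the eigenvalues. Costs count real arithmetic operations and are polylogarithmic in $1/\epsilon$, where $\epsilon$ is the backward error.

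**Index Terms:** Graph Fourier transform, fast algorithms, commutator, Cauchy matrices, non-separable transforms, semi-regular meshes.

## 1. Introduction

Many applications of the graph Fourier transform (GFT) [1] involve two-dimensional graphs that are not products of paths. Examples include image blocks crossed by contours [2], non-rectangular prediction residuals [3], and surface meshes [4]. Such a graph can be regular at almost every vertex, yet one re-entrant corner is enough to destroy separability, and with it the usual fast algorithm.

Givens factorizations [5] approximate arbitrary GFTs, without a guarantee of high accuracy at nearly linear cost. Symmetries [6] save constant factors. Butterfly compression applies to general surfaces [7], but its ranks grow with the problem size and its setup reads every eigenvector.

Fernández-Menduiña, Pavez and Ortega [8] take another route. They factor the GFT of a rank-one update as the original GFT followed by a Cauchy matrix. This yields their Fast DCT+ for updates of the path, and an overhead of $O(kn\log^2n)$ for rank $k$. They later applied the factorization along a hierarchy of cuts [9]. Superfast divide-and-conquer eigensolvers [10, 11, 12] have the same structure: with cuts of rank $k$, they need $\tilde O(kn)$ operations per signal and $\tilde O(k^2n)$ for the setup. Balanced cuts of a two-dimensional grid have about $\sqrt n$ edges, so these bounds become $\tilde O(n^{3/2})$ and $\tilde O(n^2)$.

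We reduce both to $\tilde O(n)$ for two-dimensional graphs with boundedly many corners or defects, in the senses defined below. The starting point is that an update of large rank is still cheap if it nearly commutes with a matrix that the original GFT diagonalizes, and has low rank on each narrow frequency band of that matrix (Theorem 3.1). A long straight seam between two rectangles is such an update, because it commutes with the horizontal Laplacian except at its ends. This leads to a GFT for grid graphs with arbitrary bounded weights, at a cost proportional to the rank of the commutators of their directional Laplacians (Theorem 3.2).

On a cube map or an icosahedral grid there is no global horizontal direction. We treat these graphs through a general statement: a connected graph of bounded degrees and weights that looks locally like a fixed crystal, except at $c$ vertices, has a GFT of cost $\tilde O(cn)$ (Theorem 3.3). The crystal may have any fixed dimension and unit cell. No global symmetry, planarity or eigenvalue separation is required. To the best of our knowledge, no nearly linear GFT has been published even for the L-shaped grid graph or the cube map.

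Several ingredients are known, and we reprove them only to control the errors:

- low-rank commutators give Cauchy-like matrices with compressible off-diagonal blocks, as in superfast Toeplitz algorithms [11, 13, 14];
- such matrices can be recovered from matrix-vector products [15, 16];
- they can be diagonalized by rank-one updates and multipole expansions [10, 11, 12, 17].

The cover used for crystals is a discrete form of the unfolding of rational billiards [18], and its charts rest on local rigidity arguments like those of [19, 20]. Random perturbations are used to split eigenvalues in [21, 22]. The new steps are the frequency orderings that make these graphs behave like one-dimensional ones, and the descent from the cover to an orthogonal transform on the graph.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[A,B]=AB-BA$. For a Hermitian matrix clear from the context, $P_I$ is its spectral projector for the set $I\subset\mathbb R$. The projector onto the first $j$ coordinates is $\Pi_j$. Throughout, $0<\epsilon<1/2$, and $\tilde O$ hides powers of $\log(n/\epsilon)$. One operation is a real arithmetic operation, comparison, rounding, square root, sine, cosine, or draw of a uniform or Gaussian number.

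## 2. Preliminaries

The generalized Laplacian $L$ of a weighted undirected graph is its combinatorial Laplacian plus the diagonal matrix of self-loop weights.

**Definition 2.1 ($\epsilon$-GFT).** An *$\epsilon$-GFT of cost $f$* for a symmetric matrix $L$ consists of a diagonal matrix $\Lambda$ and algorithms that multiply a vector by a matrix $\tilde X$, and by $\tilde X^\top$, in $f$ operations. We require an orthogonal $X$ such that
$$\|L-X\Lambda X^\top\|\le\epsilon,\qquad \|\tilde X-X\|\le\epsilon .$$

By Weyl's inequality, $\Lambda$ lists all eigenvalues of $L$ to accuracy $\epsilon$. If an eigenvalue is at distance $g$ from the others, the corresponding column of $X$ is within $O(\epsilon/g)$ of a unit eigenvector.

**Definition 2.2 (Quasiseparability).** A square matrix $H$ is *$(k,\eta)$-quasiseparable* if, for every $j$, the matrix $[\Pi_j,H]$ is within $\eta$ of a matrix of rank at most $k$.

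In particular, every block of $H$ that lies strictly on one side of the diagonal is then within $\eta$ of rank $k$.

**Definition 2.3 (Grid graph).** In a *grid graph of dimension $d$*, each vertex has a position in $\mathbb Z^d$, edges have positive weights and join positions at distance one, and each vertex has at most one neighbor in each direction $\pm e_i$. A *directional splitting* is a decomposition $L=A_1+\dots+A_d$, where $A_i$ is the Laplacian of the edges parallel to $e_i$ plus any diagonal matrix.

Every finite weighted subgraph of $\mathbb Z^d$ is a grid graph. We allow vertices to share a position because the proof proceeds by induction on $d$.

**Definition 2.4 (Crystal).** A *crystal* is an infinite connected weighted graph $\Gamma$ with finite degrees whose automorphism group $W$ has a normal subgroup $T\cong\mathbb Z^d$ of finite index, acting freely on the vertices with finitely many orbits. Let $B(x,R)$ be the weighted subgraph induced within $R$ hops of $x$, rooted at $x$. A vertex $u$ of another graph is *$(\Gamma,R)$-regular* if $B(u,R)$ is isomorphic to a ball of radius $R$ in $\Gamma$.

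The square, triangular, hexagonal, 8-neighbor and cubic lattices are crystals, with any periodic positive weights.

### 2.1. Commutators and Cauchy matrices

Let $\mathsf C(\lambda,\mu)$ be the Cauchy matrix with entries $1/(\lambda_i-\mu_j)$.

**Proposition 2.5 ([23], [8, Theorem 3.1]).** *Let $\lambda_1<\dots<\lambda_m$, and let $z\in\mathbb R^m$ have no zero entry. The eigenvalues $\mu_i$ of $\operatorname{diag}(\lambda)+zz^\top$ are the roots of*
$$s(\mu)=1+\sum_j\frac{z_j^2}{\lambda_j-\mu},$$
*and $\lambda_1<\mu_1<\lambda_2<\dots<\lambda_m<\mu_m\le\lambda_m+\|z\|^2$. An orthogonal eigenvector matrix is $\operatorname{diag}(z)\,\mathsf C(\lambda,\mu)\operatorname{diag}(a)$, where $a$ normalizes the columns.*

Cauchy structure also arises without a low-rank update. In an eigenbasis of $A$, with eigenvalues $\alpha_i$, every matrix $C$ satisfies
$$C_{ij}=\frac{[A,C]_{ij}}{\alpha_i-\alpha_j}\qquad(\alpha_i\ne\alpha_j). \tag{1}$$
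The numerator can have low rank even when $C$ has full rank.

## 3. Main results

We begin with arbitrary symmetric matrices.

**Theorem 3.1.** *Let $A$, $L_0$ and $C$ be symmetric $n\times n$ matrices of norm $O(1)$. Suppose that $A$ and $L_0$ have a common orthonormal eigenbasis $U$ with known eigenvalues, and that products with $U$, $U^\top$ and $C$ cost $f\ge n$. Suppose also, for some $r\ge1$ and $0<\gamma<1/2$, that*

1. *$\operatorname{rank}[A,C]\le r$;*
2. *$\operatorname{rank}(P_ICP_I)\le r$ for every interval $I$ of length $\gamma$, where $P_I$ refers to $A$.*

*Then $L_0+C$ has an $\epsilon$-GFT of cost $f+\tilde O(rn)$. It can be found in $\tilde O(rf+r^2n)$ operations with probability at least $1-\epsilon$. Here $\tilde O$ also hides powers of $\log(1/\gamma)$.*

A rank-$k$ update satisfies both conditions with $A=L_0$ and $r=2k$. As in [8], the factorization is progressive: it starts with $U^\top$, and continues with Cauchy factors, reflections and permutations. The next result applies this idea to updates of much larger rank.

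**Theorem 3.2.** *Fix $d$. Let $L=A_1+\dots+A_d$ be a given directional splitting of a grid graph with $n$ vertices, with $\|A_i\|=O(1)$. Suppose that $\operatorname{rank}[A_i,A_j]\le r$ for all $i,j$, where $r\ge1$. Then $L$ has an $\epsilon$-GFT of cost $\tilde O(rn)$. It can be found in $\tilde O(r^2n)$ operations with probability at least $1-\epsilon$.*

The weights need not be smooth, periodic, or bounded away from zero. Algorithm 1 summarizes the case $d=2$.

> **Algorithm 1: GFT of a two-dimensional grid graph**
>
> *Setup.*
> 1. Isolate the horizontal lines that meet the support of $[A_1,A_2]$. The remaining lines form separable rectangles.
> 2. Add a small random self-loop weight that is constant along each column.
> 3. Compute the separable transform $U$ of the rectangles and isolated lines. Sort its columns by horizontal frequency.
> 4. Diagonalize the perturbed Laplacian in this basis by a hierarchy of rank-one updates.
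>
> *Transform.* Apply $U^\top$, then the factors from step 4.

Our last result needs no coordinates.

**Theorem 3.3.** *For every crystal $\Gamma$ there is a radius $R$ with the following property. Let $G$ be a connected graph with $n$ vertices, whose degrees and weights are bounded by a constant. Suppose that all but at most $c\ge1$ vertices are $(\Gamma,R)$-regular. Then the Laplacian of $G$ has an $\epsilon$-GFT of cost $\tilde O(cn)$. It can be found in $\tilde O(c^2n)$ operations with probability at least $1-\epsilon$. The implied constants depend only on $\Gamma$ and on the bound for the degrees and weights.*

The defects need not be local edits of a perfect lattice. The lattice may come back rotated or shifted after a circuit around one of them, as it does around a corner of a cube.

**Remark 1.** No spectral data are assumed in Theorems 3.2 and 3.3: the setup starts from the graph. Randomness is used only in the setup. When the setup succeeds, the forward and inverse transforms are accurate for every signal.

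## 4. Proofs and extensions

All tolerances and gap parameters below lie in $(0,1/2)$.

### 4.1. Proof of Theorem 3.1

**Lemma 4.1.** *For $x\le0$ and $\gamma\le y\le O(1)$, the function $1/(y-x)$ equals, up to relative error $\eta$, a sum of $O(\log(1/\gamma)\log(1/\eta))$ explicit products $u(x)v(y)$.*

*Proof.* Split the range of $y$ into intervals $[2^j\gamma,2^{j+1}\gamma)$ with centers $y_j$. On each interval, truncate
$$\frac1{y-x}=\sum_{s\ge0}\frac{(y_j-y)^s}{(y_j-x)^{s+1}},$$
whose ratio has modulus at most $1/3$. ∎

**Lemma 4.2.** *Let $A$ be Hermitian and $C$ arbitrary, both $n\times n$ and of norm $O(1)$. Suppose that $[A,C]$ is within $\eta$ of rank $r$. There are $k=O(r\log(1/\gamma)\log(1/\eta))$ and $\eta'=O(\sqrt n\,\eta/\gamma)$ such that the following hold.*

*(a) If $\sup I+\gamma\le\inf I'$, then $P_ICP_{I'}$ and $P_{I'}CP_I$ are within $\eta'$ of rank $k$.*

*(b) If $\operatorname{rank}(P_ICP_I)=O(r)$ for every interval $I$ of length $\gamma$, then $C$ is $(k,\eta')$-quasiseparable in every orthonormal eigenbasis of $A$ sorted by eigenvalue.*

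*Proof.* For (a), write $[A,C]=S+E$, where $S$ has rank at most $r$ and $\|E\|\le\eta$. In (1), discard $E$ and replace $1/(\alpha_i-\alpha_j)$ by the expansion of Lemma 4.1. Each term rescales the rows and columns of a block of $S$, so the result has rank at most $k$. The entrywise error is at most $(\eta|S_{ij}|+|E_{ij}|)/\gamma$. Taking Frobenius norms gives the bound.

For (b), let $\alpha$ be the $j$th eigenvalue and $I=[\alpha-\gamma/2,\alpha+\gamma/2]$. Split the block of $C$ with rows $\le j$ and columns $>j$ into three parts:

- the rows with eigenvalue below $I$;
- the remaining rows, in the columns with eigenvalue above $I$;
- the rest, which is a submatrix of $P_ICP_I$.

Part (a) applies to the first two, with gap $\gamma/2$. The third has rank $O(r)$. The opposite block is treated in the same way. ∎

**Lemma 4.3.** *If $\max_j|\lambda_j|\le1$ and $\|z\|\le1$, an $\epsilon$-GFT of $\operatorname{diag}(\lambda)\pm zz^\top$ of cost $\tilde O(n)$ can be found in $\tilde O(n)$ operations.*

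*Proof.* By negation, assume the sign is $+$. Put $\delta=\epsilon/(10\sqrt n)$ and round the $\lambda_j$ to multiples of $\delta$. Within each group of equal values, use a Householder reflection to concentrate $z$ on one coordinate. Then zero the entries of $z$ of modulus below $\delta$. The total perturbation is at most $3\sqrt n\,\delta$.

On the support of the new $z$, Proposition 2.5 applies, with $\delta$-separated poles and $|z_j|\ge\delta$. If a root $\mu$ is within $\delta/2$ of $\lambda_j$, then $s(\mu)=0$ gives $z_j^2/|\mu-\lambda_j|\le1+2/\delta$. Every root is therefore at distance at least $\theta=\delta^3/3$ from every pole.

Consider any $O(n)$ bounded targets at distance at least $\theta$ from the poles. Sort poles and targets together and halve the list recursively. At each split, apply Lemma 4.1 to the poles on one side and the targets on the other. This approximates the Cauchy matrix entrywise, to any relative error $(\epsilon/n)^{O(1)}$, by a matrix whose products and transposed products cost $\tilde O(n)$. Squaring the expansions does the same for the squared kernel.

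We can thus evaluate $s$ at one point per root in $\tilde O(n)$ operations. Since $s'=\Omega(\delta^2)$, simultaneous bisection finds all roots to any accuracy $(\epsilon/n)^{O(1)}$. The squared kernel then gives $a$. The entries of the eigenvector matrix are $(n/\epsilon)^{O(1)}$-Lipschitz in the roots, so these accuracies suffice. ∎

**Lemma 4.4.** *Let $H$ be a symmetric $n\times n$ matrix of norm $O(1)$ whose products cost $f\ge n$. Suppose that $H$ is $(k,\eta)$-quasiseparable with $k\ge1$ and $\eta\le(\epsilon/n)^{\kappa\log2n}$, for a sufficiently large constant $\kappa$. With probability at least $1-\epsilon$, an $\epsilon$-GFT of cost $\tilde O(kn)$ can be found in $\tilde O(kf+k^2n)$ operations.*

*Proof.* Recursively halve every index interval of size at least $2k$. For an inner node of this tree, let $S$ be the block of $H$ with rows in the left child and columns in the right child. Fix $S_k$ of rank at most $k$ within $\eta$ of $S$.

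We first recover these blocks, from the root down. Suppose that approximations for the higher levels have been subtracted, leaving a matrix $H'$ within $e$ of the block-diagonal part of $H$ at the current level. Multiply $H'$ by an $n\times k$ matrix $\Omega$ that is Gaussian on the right children and zero elsewhere. On the left child of a node we obtain $Y$ with $\|Y-S\Omega_0\|\le e\|\Omega\|$, where $\Omega_0$ is the part of $\Omega$ on the right child.

Let $V$ and $Z$ have $k$ orthonormal columns whose spans contain the row space of $S_k$ and the range of $Y$, respectively. Only $Z$ is computed. Since $S_k=S_k\Omega_0(V^\top\Omega_0)^{-1}V^\top$,
$$\|S-ZZ^\top S\|\le\eta+(\eta+e)\,\|\Omega\|\,\|(V^\top\Omega_0)^{-1}\|.$$
The matrix $V^\top\Omega_0$ is square and standard Gaussian. With probability at least $1-\epsilon$, both norms on the right are $(n/\epsilon)^{O(1)}$ at all nodes. Multiplying $H'$ by the matrices $Z$, stacked on the left children, gives every $S^\top Z$ with error at most $e\sqrt n$.

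Each level therefore multiplies $e+\eta$ by at most $(n/\epsilon)^{O(1)}$. The leaf blocks are read from $2k$ further products with stacked identity matrices, and symmetrized. By the choice of $\eta$, the recovered symmetric matrix is within $\epsilon/2$ of $H$.

Using $xy^\top+yx^\top=\frac12(x+y)(x+y)^\top-\frac12(x-y)(x-y)^\top$, write this matrix as a sum of $O(k)$ signed rank-one terms per node, each of norm $O(1)$ and supported on that node. Start from the zero matrix and insert the terms from the leaves up. For each term, transform its vector by the factors already found and apply Lemma 4.3, after scaling by $O(n)$.

On a node of size $m$, the accumulated transform costs $\tilde O(km)$, so its updates cost $\tilde O(k^2m)$. There are $O(n)$ updates in all. Each factor approximates an orthogonal matrix, so errors accumulate only polynomially, and accuracy $(\epsilon/n)^{O(1)}$ per update suffices. Summing over the tree proves the bounds. ∎

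To prove Theorem 3.1, sort the columns of $U$ by the eigenvalues of $A$. Then $U^\top L_0U$ is diagonal. By Lemma 4.2(b), $U^\top CU$ is quasiseparable with $k=\tilde O(r)$ at the tolerance required by Lemma 4.4. Apply that lemma to $U^\top(L_0+C)U$. ∎

### 4.2. Splitting eigenvalue clusters

Both remaining proofs use the following lemma. It says that after a random perturbation, each perturbing matrix is almost a scalar on every tight cluster of eigenvalues.

**Lemma 4.5.** *Let $H=H_0+\sum_{j=1}^m\tau_jM_j$, where the matrices are symmetric of order $N$, $\|M_j\|=O(1)$, and the $\tau_j$ are independent and uniform on $[0,\delta]$. With probability at least $1-\sigma$, for every $j$ and every interval $I$ of length at most $\omega$ there is a real $\mu=O(1)$ such that*
$$\|P_I(M_j-\mu)P_I\|=O\Big(N\sqrt{m\omega/(\delta\sigma)}\Big),$$
*where $P_I$ refers to $H$.*

*Proof.* Fix $j$ and condition on the other variables. Set
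$$\mathcal H=H\otimes \mathrm{Id}-\mathrm{Id}\otimes H,\qquad \mathcal M=M_j\otimes \mathrm{Id}-\mathrm{Id}\otimes M_j.$$
Let $g(x)=\sqrt{x^2+\omega^2}$ and $\Psi(\tau_j)=\operatorname{tr}g(\mathcal H)$. Since $|g'|\le1$, we have $|\Psi'|=O(N^2)$, and hence $\mathbb E\,\Psi''=O(N^2/\delta)$.

In an eigenbasis of $\mathcal H$, with eigenvalues $\nu_a$, the second derivative of the trace is
$$\Psi''=\sum_{a,b}|\mathcal M_{ab}|^2\,\frac{g'(\nu_a)-g'(\nu_b)}{\nu_a-\nu_b},$$
with $g''(\nu_a)$ in place of the quotient when $\nu_a=\nu_b$. Every term is nonnegative, and the quotient is at least $1/(3\omega)$ when $|\nu_a|,|\nu_b|\le\omega$.

On the range of $P_I\otimes P_I$, the eigenvalues of $\mathcal H$ lie in $[-\omega,\omega]$. The compression of $\mathcal M$ to this space has norm $\Delta_I$, the difference between the extreme eigenvalues of $M_j$ compressed to the range of $P_I$. Thus $\sup_I\Delta_I^2\le3\omega\Psi''$. Markov's inequality and a union bound over $j$ finish the proof. ∎

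### 4.3. Proof of Theorem 3.2

We use induction on $d$. For $d=1$, the Laplacian is tridiagonal and Lemma 4.4 applies with $k=2$. Let $d\ge2$.

#### 4.3.1. Separable blocks

Each commutator has at most nine nonzero entries per row and column. Pick a nonzero entry and discard all rows meeting its column and all columns meeting its row. This removes at most $162$ nonzero entries. Repeating the step produces a nonsingular diagonal submatrix. Hence the commutators have only $O(r)$ nonzero entries.

A *line* is a connected component for the edges parallel to $e_1$; it is a path. Call it *clean* if all commutators vanish on the rows indexed by its vertices. Only $O(r)$ lines are unclean.

**Lemma 4.6.** *Let $S$ be a clean line and $i\ge2$. The diagonal of $A_i$ is constant on $S$. If one vertex of $S$ has a neighbor in direction $e_i$, then all do, through edges of equal weight. These neighbors form a line on which $A_1$ has the same matrix as on $S$. The same holds for $-e_i$.*

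*Proof.* Call the directions $e_1$ and $e_i$ right and up. Let $u,u'$ be consecutive vertices of $S$, joined with weight $a$. The $(u,u')$ entry of $[A_1,A_i]$ vanishes, so $A_i$ has equal diagonal entries at $u$ and $u'$.

Since row $u$ vanishes, the walks "right, then up" and "up, then right" from $u$ are either both absent, or both present with the same endpoint and the same product of weights. The same holds from $u'$ with left in place of right. So if either vertex has an upward edge, both do, say with weights $w,w'$, and their upper neighbors are joined with some weight $a'$. Moreover,
$$aw'=wa',\qquad aw=w'a'.$$
Positivity gives $w=w'$ and $a=a'$. Where $S$ ends, the first walk is absent, so the upper line ends too. Finally, the commutator entry between $u$ and its upper neighbor shows that $A_1$ has equal diagonal entries at these two vertices. ∎

Delete the unclean lines, and call each remaining connected component a *block*. By Lemma 4.6, the principal submatrix of $L$ on a block $\mathcal B$ is
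$$A_{\mathcal B}\otimes \mathrm{Id}+\mathrm{Id}\otimes L_{\mathcal B}. \tag{2}$$
Here $A_{\mathcal B}$ is tridiagonal, and $L_{\mathcal B}$ is the generalized Laplacian of a grid graph of dimension $d-1$ whose vertices are the lines of $\mathcal B$. It inherits a directional splitting with bounded norms.

A row of a commutator of that splitting vanishes unless its line is adjacent to an unclean line. By Lemma 4.6, an unclean line has at most one clean neighbor in each direction. These commutators therefore have rank $O(r)$.

Regard each unclean line as a block too, with $A_{\mathcal B}$ the restriction of $A_1$ and $L_{\mathcal B}=0$. Let $L_0$ be the direct sum of the matrices (2), and let $C=L-L_0$. Since $A_1$ commutes with $L_0$,
$$\operatorname{rank}[A_1,C]=\operatorname{rank}[A_1,L]\le dr .$$
If $E$ is the coordinate projector onto the unclean lines, then
$$C=EC+(\mathrm{Id}-E)CE. \tag{3}$$

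#### 4.3.2. Separating the frequencies of each line

Draw independent $\tau_x$, uniform on $[0,\epsilon/4]$, and add $\tau_x$ to the diagonal of $A_1$ at all vertices with first coordinate $x$. Update $L$ and $L_0$ accordingly. The added matrix commutes with $A_2,\dots,A_d$, so the commutators, the form (2), and $C$ are preserved.

Apply Lemma 4.5 to $A_1$ on an unclean line, with $M_x=e_xe_x^\top$ and $\sigma=\epsilon/(4n)$. Choose $\gamma=(\epsilon/n)^{O(1)}$ so that, for $\omega=2\gamma$, the bound in that lemma is below $1/n$.

Suppose that $\operatorname{rank}P_I\ge2$ for an interval of length $2\gamma$. The compression of $M_x$ has eigenvalues $0$ and $\|P_Ie_x\|^2$, so $\|P_Ie_x\|^2<2/n$ for all $x$. Summing gives $\operatorname{rank}P_I<2$, a contradiction. Thus, with probability at least $1-\epsilon/4$, the eigenvalues on each unclean line are more than $2\gamma$ apart.

#### 4.3.3. Gluing the blocks

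Let $\eta=(\epsilon/n)^{\kappa'\log2n}$ with $\kappa'$ large. Compute $\eta$-GFTs of all $A_{\mathcal B}$ by the base case, and of all $L_{\mathcal B}$ by induction. Their Kronecker products form an orthogonal matrix $U$, with an implementation $\tilde U$ of cost $\tilde O(rn)$ and error $O(\eta)$.

The computed eigenvalues define matrices $\hat A$ and $\hat L_0$, within $O(\eta)$ of $A_1$ and $L_0$, which $U$ diagonalizes exactly. Sort $U$ by the eigenvalues of $\hat A$. The commutator $[\hat A,C]$ is within $O(\eta)$ of rank $dr$.

For an interval $I$ of length $\gamma$, the projector $P_I$ of $\hat A$ commutes with $E$, and each unclean line contributes at most one dimension to its range. By (3),
$$\operatorname{rank}(P_ICP_I)\le2\operatorname{rank}(EP_I)=O(r).$$

Lemma 4.2(b) now shows that $\tilde U^\top L\tilde U$ is $(\tilde O(r),O(\sqrt n\,\eta/\gamma))$-quasiseparable. Apply Lemma 4.4 with accuracy $\epsilon/4$ and compose with $\tilde U$. The errors, including the random perturbation, sum to at most $\epsilon$, and so do the failure probabilities. Each level of the induction multiplies the logarithm of the required precision by $O(\log n)$. Since $d$ is fixed, the stated costs follow. ∎

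### 4.4. Proof of Theorem 3.3

We lift $G$ to a cover on which translations are globally defined, diagonalize there, and return to $G$. Write $S\equiv S'$ when $S-S'$ has rank $O(c)$.

Let $D=[W:T]$, let $t_1,\dots,t_d$ be a basis of $T$, and let $x_1,\dots,x_b$ represent the $T$-orbits of vertices. We identify $\mathbb R[T]$ with the Laurent polynomials in the $t_i$. The Laplacian of $\Gamma$ is described by a $b\times b$ matrix $p$ over $\mathbb R[T]$, with coefficients defined by
$$(L_\Gamma y)(x_j)=\sum_{t,j'}p_{jj',t}\,y(tx_{j'}).$$

We also need polynomials that are invariant under all of $W$. Define $q_{il}\in\mathbb R[T]$ by
$$\prod_{w\in W/T}\big(Z-wt_iw^{-1}-wt_i^{-1}w^{-1}\big)=Z^D+\sum_{l<D}q_{il}Z^l .$$
Each $q_{il}$ is invariant under inversion and under conjugation by $W$. The factor with $w=1$ gives
$$(t_i+t_i^{-1})^D+\sum_{l<D}(t_i+t_i^{-1})^l\,q_{il}=0. \tag{4}$$
Fix a word in the $t_i^{\pm1}$ for each translation that occurs in $p$ or in some $q_{il}$. We can then substitute invertible matrices $h=(h_1,\dots,h_d)$ to form $p(h)$ and $q_{il}(h)$.

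#### 4.4.1. The cover

**Lemma 4.7.** *For a suitable $R$ depending only on $\Gamma$, one can construct in $\tilde O(n)$ operations a set $F$ of size $N=\Theta(n)$, permutation matrices $h_1,\dots,h_d$ on $F$, and an isometry $J:\mathbb R^n\to\mathbb R^F\otimes\mathbb R^b$ with one nonzero entry per row. With $Q=JJ^\top$, they satisfy:*

*(a) the commutators $[h_i,h_j]$ have $O(c)$ nonzero columns;*

*(b) $JL\equiv p(h)J$ and $(\mathrm{Id}-Q)\,q_{il}(h)\,Q\equiv0$;*

*(c) the group generated by the $h_i$ has $O(c)$ orbits on $F$.*

*Proof. Charts.* Vertex stabilizers in $W$ are finite. Hence, for some $\rho$, every element of $W$ is determined by its restriction to any ball of radius $\rho$. Fix a vertex $o$, and enlarge $\rho$ so that $K=B(o,\rho)$ contains $x_1,\dots,x_b$. Let $\ell=2\rho+2\ell_0$, where $\ell_0$ bounds the distance that $o$ is moved by each $t_i$ and by each subword of the fixed words.

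There is $R_0\ge\rho+\ell$ such that every isomorphism between two $R_0$-balls of $\Gamma$ agrees with an element of $W$ on the concentric ball of radius $\rho+\ell$. Otherwise, take counterexamples of increasing radius and translate their centers into $\{x_1,\dots,x_b\}$. A subsequence stabilizes on every finite ball, and its limit is an automorphism, a contradiction.

Set $R=R_0+\ell$. A *chart at $u\in G$* is an isomorphism $\psi:B(x,R)\to B(u,R)$, with center $x\in\Gamma$. If $\psi$ and $\psi'$ are charts at vertices at distance at most $\ell$, and $\psi'$ has center $x'$, then $\psi^{-1}\psi'$ restricts to an isomorphism of $R_0$-balls. Therefore
$$\psi'=\psi w\ \text{ on }B(x',\rho+\ell),\quad\text{for a unique }w\in W. \tag{5}$$

*Frames.* A *frame* $\varphi$ is the restriction to $K$ of a chart with center $o$. Its *root* is $\varphi(o)$. Each vertex is the root of $O(1)$ frames. Call a vertex *deep* if all vertices within distance $\ell$ are regular. Bounded degree implies that all but $O(c)$ vertices are deep.

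Let $\psi$ be a chart with center $x$ at a deep vertex $u$. The frames rooted within distance $\ell$ of $u$ are exactly the distinct maps
$$\psi w|_K,\qquad w\in W,\quad \operatorname{dist}(wo,x)\le\ell. \tag{6}$$
Indeed, (5) shows that every such frame has this form. Conversely, $\psi(wo)$ is regular, so it has a chart $\psi'$, which equals some $\psi w'$ as in (5). Then $\psi'w'^{-1}w$ is a chart with center $o$ that agrees with $\psi w$ on $B(o,\rho+\ell)$.

For a frame $\varphi$ with deep root, extend it to a chart $\psi$ with center $o$ and put $\varphi\cdot t_i=\psi t_i|_K$. By (5), this does not depend on the extension. In the coordinates (6) it is the map $w\mapsto wt_i$. It is injective, because two frames with the same image have roots within distance $2\ell_0\le\ell$.

Let $F$ consist of all frames, together with the constant map $K\to\{u\}$ for each vertex $u$ that is not of the form $\varphi(x_j)$. Extend each map $\varphi\mapsto\varphi\cdot t_i$ arbitrarily to a permutation of $F$. Define
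$$(h_iy)(\varphi)=y(\varphi\cdot t_i),\qquad (Jy)(\varphi,j)=\frac{y(\varphi(x_j))}{\sqrt{m(\varphi(x_j))}},$$
where $m(u)$ is the size of the fiber $\{(\varphi,j):\varphi(x_j)=u\}$. Then $J$ is an isometry, and $Q$ averages over fibers. For deep $u$, the fiber corresponds to the solutions of $wx_j=x$. There is one for each coset of $T$, so $m(u)=D$. In particular, only $O(c)$ constant maps were added.

*Verification.* All but $O(c)$ vertices have only deep vertices within distance $\ell$. Near such a vertex we may compute in the coordinates (6). There the maps $w\mapsto wt_i$ commute, which gives (a). Since $\psi w$ preserves the weights,
$$(Ly)(\psi wx_j)=\sum_{t,j'}p_{jj',t}\,y(\psi wtx_{j'}).$$
So $JL-p(h)J$ has $O(c)$ nonzero rows. For a conjugation-invariant $q=\sum_tq_t\,t$,
$$\sum_tq_t\,y(\psi wtx_j)=\sum_tq_t\,y(\psi t\,wx_j).$$
The right side depends only on $wx_j$. Hence $q_{il}(h)Jy$ is constant on each fiber, outside a fixed set of $O(c)$ fibers. This proves (b).

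Only $O(c)$ orbits contain an element whose root is not deep. For any other orbit $\mathcal O$, the set $\{\varphi(x_j):\varphi\in\mathcal O,\ j\le b\}$ is closed under taking neighbors, by (6). Since $G$ is connected, $|\mathcal O|\ge n/b$. There are $O(1)$ such orbits, which proves (c). ∎

By (a), two words of bounded length that are equal in $T$ give matrices that are equal modulo $\equiv$.

#### 4.4.2. A fast basis on the cover

A unitary matrix is *monomial* if it has one nonzero entry in each column. We store these entries by their angles.

**Lemma 4.8.** *Fix $d$. Let $h_1,\dots,h_d$ be monomial unitary matrices of order $N$ whose commutators have $O(c)$ nonzero columns. In $O(N\log 2N)$ operations one can construct a unitary $\Phi$, with products by $\Phi$ and $\Phi^*$ of the same cost, such that for every $\eta$ each $\Phi^*h_i\Phi$ is $(O(c\log^2(N/\eta)),\eta)$-quasiseparable.*

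*Proof.* We use induction on $d$, taking $\Phi=\mathrm{Id}$ for $d=0$. A diagonal scaling and a DFT diagonalize $h_1$ on each cycle of its underlying permutation. On a cycle of length $m$, the eigenvalues are $m$ equally spaced points of the unit circle.

Call a cycle *clean* if all commutators vanish on its columns. Let $E$ project onto the $O(c)$ unclean cycles. For $i\ge2$, write
$$h_i=h_i(\mathrm{Id}-E)+h_iE .$$

The first term commutes with $h_1$ and maps each clean cycle onto a cycle. It therefore maps each eigenvector of a clean cycle to an eigenvector of the image cycle, with the same eigenvalue $\zeta$. On the $\zeta$-eigenspace of $h_1$, it is a monomial matrix with $O(c)$ columns missing. Complete it to a monomial unitary $h_i^\zeta$.

The commutator $[h_i^\zeta,h_j^\zeta]$ vanishes on the column of a cycle $S$ whenever $S$, $h_iS$ and $h_jS$ are clean. So the induction hypothesis applies in each eigenspace. Let $\Phi$ concatenate the resulting bases in order of $\operatorname{Re}\zeta$.

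In this basis $h_1$ is diagonal and $h_i(\mathrm{Id}-E)$ is block diagonal. A projector $\Pi_j$ splits at most one block, and that block differs from $h_i^\zeta$ by rank $O(c)$. The first term is thus quasiseparable as claimed.

For the second term, apply Lemma 4.2(b) with $A=h_1+h_1^*$, $C=h_iE$ and $\gamma=1/(4N^2)$. The commutator $[A,C]=[A,h_i]$ has rank $O(c)$. On a cycle of length $m\ge3$, two eigenvalues in the same upper or lower half of the circle give eigenvalues of $A$ at least $4\sin^2(\pi/m)\ge16/m^2$ apart. So each cycle has at most two eigenvalues of $A$ in an interval $I$ of length $\gamma$. Therefore $\operatorname{rank}(CP_I)\le\operatorname{rank}(EP_I)=O(c)$, as required. ∎

#### 4.4.3. Eigenvalue clusters are small

For a matrix $S$, let $S^{\rm s}=(S+S^\top)/2$, and put $Q^\perp=\mathrm{Id}-Q$. Define
$$H_0=JLJ^\top+Q^\perp p(h)^{\rm s}Q^\perp,\qquad M_{il}=Q\,q_{il}(h)^{\rm s}Q+Q^\perp q_{il}(h)^{\rm s}Q^\perp .$$
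These matrices are symmetric, have norm $O(1)$ and products of cost $O(n)$, and commute exactly with $Q$. The symmetry of $L_\Gamma$ and the inversion invariance of $q_{il}$ give $p(h)^\top\equiv p(h)$ and $q_{il}(h)^\top\equiv q_{il}(h)$. By Lemma 4.7(b),
$$H_0\equiv p(h),\qquad M_{il}\equiv q_{il}(h). \tag{7}$$

Let $\delta$ be a small constant multiple of $\epsilon$. Draw independent $\tau_{il}$, uniform on $[0,\delta]$, and set
$$H=H_0+\sum_{i,l}\tau_{il}M_{il}.$$
Then
$$[H,Q]=0,\qquad \|J^\top HJ-L\|=O(\delta),\qquad [H,M_{il}]\equiv0. \tag{8}$$

Let $\beta$ be a small constant multiple of $N^{-3dD}$. Choose $\omega=(\epsilon/n)^{O(1)}$, with $\omega\le\delta$, so that the bound in Lemma 4.5 is at most $\beta$ for $\sigma=\epsilon/2$. Assume that the conclusion of that lemma holds, and put $\gamma=\omega/(8bN)$.

**Lemma 4.9.** *Let $I$ be an interval of length at most $\omega$, at distance at least $\gamma$ from the eigenvalues of $H$ outside it. Then $\operatorname{rank}P_I=\tilde O(c)$.*

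*Proof.* We impose $\tilde O(c)$ linear conditions on a vector $y$ in the range of $P_I$, and show that they force $y=0$.

By (8) and Lemma 4.2(a), applied above and below $I$, the matrix $(\mathrm{Id}-P_I)M_{il}P_I$ is within $\beta$ of a matrix of rank $\tilde O(c)$. Require $y$ to lie in the kernels of these low-rank matrices. Together with Lemma 4.5, this gives bounded scalars $\mu_{il}$ such that
$$\|(M_{il}-\mu_{il})y\|\le2\beta\|y\|. \tag{9}$$

Choose one base point in each orbit of the $h_i$. For words up to a sufficiently large constant length, impose also that:

- $M_{il}y=q_{il}(h)y$ for all $i,l$;
- words that are equal in $T$ agree on $y$;
- each word applied to $y$ vanishes at every base point, in all $b$ components.

By (7) and Lemma 4.7(a),(c), these are $O(c)$ conditions.

Let $f_i(Z)=Z^D+\sum_l\mu_{il}Z^l$. Equations (4) and (9) give $\|f_i(h_i+h_i^{-1})y\|=O(\beta)\|y\|$. Factor
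$$z^Df_i(z+z^{-1})=\prod_{s=1}^{2D}(z-\zeta_{is}).$$
This polynomial is monic with bounded coefficients, so its complex roots are bounded. For $a\in\{0,\dots,2D\}^d$, put
$$y_a=\prod_{i=1}^d\prod_{s\le a_i}(h_i-\zeta_{is})\,y .$$
The order of the factors is irrelevant on $y$. If some $a_i=2D$, then $\|y_a\|=O(\beta)\|y\|$.

Otherwise, $y_{a+e_i}=(h_i-\zeta)y_a$ for each $i$, with $\zeta=\zeta_{i,a_i+1}$. Let $\zeta'$ be a point of the unit circle nearest to $\zeta$. Since $h_i$ is unitary, $\|y_{a+e_i}\|\ge|\zeta-\zeta'|\,\|y_a\|$. Hence
$$\|(h_i-\zeta')y_a\|\le2\|y_{a+e_i}\|.$$
Along a step of $h_i^{\pm1}$, the modulus of an entry of $y_a$ therefore changes by at most $2\|y_{a+e_i}\|$. Every point is within $N$ steps of a base point, where $y_a$ vanishes. Thus
$$\|y_a\|\le2N\sqrt{bN}\,\max_i\|y_{a+e_i}\|.$$
Starting from $a=0$ and iterating at most $2dD$ times gives $\|y\|\le O(\beta N^{3dD})\|y\|$. By the choice of $\beta$, we have $y=0$. ∎

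#### 4.4.4. Descent to the graph

Take $\Phi$ from Lemma 4.8, and order the basis $\Phi\otimes\mathrm{Id}_b$ with the $b$ components consecutive. By (7) and the rule
$$[\Pi_j,SS']=[\Pi_j,S]S'+S[\Pi_j,S'],$$
$H$ is quasiseparable in this basis, with rank $O(c\log^2(N/\eta'))$ at any tolerance $\eta'$.

Identify $\mathbb C^{bN}$ with $\mathbb R^{2bN}$ by interleaving real and imaginary parts. The basis becomes orthogonal, while ranks and multiplicities change by constant factors. Regard $J$ as mapping into the real vectors, and keep the notation $Q=JJ^\top$. The first two relations in (8) still hold.

Let $\eta=(\epsilon/n)^{O(1)}$ be sufficiently small compared with $\gamma$. Lemma 4.4 gives an $\eta$-GFT of $H$ of cost $\tilde O(cn)$, in $\tilde O(c^2n)$ operations. Denote its orthogonal and diagonal matrices by $V$ and $\Lambda$.

Group the sorted entries of $\Lambda$ into maximal runs with consecutive gaps below $3\gamma$. The true eigenvalues corresponding to a run span at most $6bN\gamma+2\eta\le\omega$, and lie at least $\gamma$ from the others. By Lemma 4.9, every run has length $\tilde O(c)$.

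The rank-$n$ projector $Y=V^\top QV$ satisfies $\|[Y,\Lambda]\|\le2\eta$. Its entries between different runs are therefore at most $\eta/\gamma$. For each $j$, apply the implemented version of $Y$ to the sum of the $j$th coordinate vectors of all runs. These $\tilde O(c)$ products recover all diagonal blocks of $Y$ with error $\xi=N^{O(1)}\eta/\gamma$.

Symmetrize each block, and compute an $\eta$-GFT of it by Lemma 4.4, with $k$ equal to its size. The resulting block-diagonal matrix is within $O(\xi)$ of $Y$. Exactly $n$ of its eigenvalues are close to one, and the rest are close to zero. Let $Z$ collect the $n$ orthonormal eigenvectors with eigenvalue above $1/2$. Then $\|ZZ^\top-Y\|=O(\xi)$. Products with $Z$ cost $\tilde O(cn)$, and its construction costs $\tilde O(c^2n)$.

Finally, put $X_0=J^\top VZ$, a real $n\times n$ matrix. Assign to each column an entry of $\Lambda$ from its run, forming a diagonal matrix $\Lambda_0$. By (8), $J^\top H=(J^\top HJ)J^\top$, so
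$$X_0^\top X_0=Z^\top YZ=\mathrm{Id}+O(\xi),\qquad \|LX_0-X_0\Lambda_0\|=O(\delta+\omega+\eta).$$
Choose $\eta$ so that $\xi\le\delta$. Let $X$ be the orthogonal polar factor of $X_0$, and let $\tilde X$ be the product of $J^\top$ with the implementations of $V$ and $Z$. These satisfy Definition 2.1. The failure probability is at most $\epsilon/2+O(N\eta)\le\epsilon$. This proves Theorem 3.3. ∎

### 4.5. Extension to other graph operators

The preceding proof uses only that $L$ is symmetric, has bounded norm and products of cost $O(n)$, and satisfies $JL\equiv p(h)J$ for a fixed self-adjoint matrix $p$ over $\mathbb R[T]$. The adjacency matrix has these properties too, as does the normalized Laplacian of a graph without self-loops. Theorem 3.3 therefore holds for both.

## 5. Examples

**Shape- and contour-adaptive transforms.** A row of $[A_1,A_2]$ depends on a bounded neighborhood of its vertex. It vanishes if the splitting there is that of a product of two weighted paths. Start from horizontal weights that depend only on the column and vertical weights that depend only on the row. The local product form survives along:

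- an axis-parallel boundary;
- an axis-parallel contour whose crossing edges are given a common new weight;
- an axis-parallel run of equal self-loops, assigned to the perpendicular direction.

Only corners, endpoints and junctions contribute to the commutator. Thus $m$ such segments give $r=O(m)$, whatever their lengths. In three dimensions, a union of boundedly many boxes with sides $\Theta(n^{1/3})$ has $r=O(n^{1/3})$. A diagonal or curved planar contour can have about $\sqrt n$ corners, and then Theorem 3.2 gives no gain over spatial cuts.

**Semi-regular meshes.** Regularly refine a closed connected triangle or quadrilateral mesh with $m$ faces and bounded valence, and use unit weights. Every vertex farther than a constant from the original vertices is regular, so $c=O(m)$ at every resolution. Likewise, the 4-neighbor pixel graph of a cube map is irregular only near its eight corners.

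The table lists operation counts, up to logarithmic factors.

| Graph | Spatial cuts [8, 11], per signal | This paper, per signal | This paper, setup |
|---|---|---|---|
| Pixel region with $O(1)$ axis-parallel segments | $n^{3/2}$ | $n$ | $n$ |
| Cube map or icosahedral grid | $n^{3/2}$ | $n$ | $n$ |
| Union of $O(1)$ boxes with sides $\Theta(n^{1/3})$ | $n^{5/3}$ | $n^{4/3}$ | $n^{5/3}$ |

## 6. Conclusion

Progressive Cauchy factorizations remain fast for updates of large rank, provided that a suitable commutator and the narrow-band compressions have small rank. This gives nearly linear GFTs, with nearly linear setup, for weighted grid graphs of bounded commutator rank and for crystals with boundedly many defects. The results are asymptotic. We have not optimized the logarithmic factors, analyzed floating-point rounding, or run experiments, and we claim no speedup at the block sizes of current codecs. Whether arbitrary curved regions admit nearly linear GFTs is left open.
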